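# ON THE COMPARISON OF WEAK REGRESSION CURVES

Claude

*Autonomous unpublished manuscript*

Two regression curves $\tau$ and $\beta\tau$ are observed under a common random design. The errors are independent of the covariates, and their unknown distribution has mean zero, finite variance and finite Fisher information. Schick (1993) derived the information bound for $\beta$ and attained it for every fixed positive Lipschitz curve. We determine how small the curve may be. Consider nonnegative curves with a given Lipschitz constant (on the probability scale of the design) and $L_2$-norm between $\rho_n$ and $2\rho_n$, where $\rho_n$ is bounded. Then $\beta$ can be estimated uniformly consistently if and only if $n^{5/12}\rho_n\to\infty$. In this range Schick's bound can be attained uniformly if and only if $n^{1/3}\rho_n\to\infty$, and we find the asymptotic minimax variance with its exact constant. The constant is variational: the variance of the curve in Schick's bound is replaced by the variance of its posterior mean under a least favorable stationary prior. One estimator works for all error distributions. The lower bounds assume a positive error density whose score has bounded local oscillation. The exact results extend to Hölder exponents in $(1/2,1]$. For design densities bounded away from zero and infinity, the rates extend to $(0,1]$.

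*Key words and phrases.* Semiparametric regression, weak identification, exact minimax constant, least favorable prior, unknown error distribution.

## 1. Introduction

Let $U$ be a Bernoulli variable with $\pi_u=P(U=u)\in(0,1)$, let $W$ have a continuous distribution function $R$, and let $\varepsilon$ have distribution $F$. The three variables are independent. We observe $n$ independent copies of $(Y,U,W)$, where

$$Y=(1-U+\beta U)\,\tau(W)+\varepsilon, \tag{1.1}$$

and we want to estimate the ratio $\beta$. The quantities $\tau$, $\pi_1$, $R$ and $F$ are unknown. We assume that $F$ belongs to $\mathfrak F_0$, the class of distributions with mean zero, finite variance $\sigma^2$ and finite Fisher information $J=\int\ell^2\,dF$. Here $f$ is the density and $\ell=-f'/f$.

Model (1.1) is one of the models of Härdle and Marron (1990). Its efficient influence function was found by Schick (1993, Section 4.4). Put

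$$D=\pi_0+\beta^2\pi_1,\qquad H=\frac{\pi_0\pi_1}{D},\qquad \frac1\kappa=1+(J\sigma^2-1)H(1-\beta)^2,$$

and write $\bar\tau=\int\tau\,dR$ and $\|\tau\|^2=\int\tau^2dR$. His result says that the information for $\beta$ is

$$I_n^S(\beta,\tau)=nJH\big(\operatorname{Var}\tau(W)+\kappa\bar\tau^2\big). \tag{1.2}$$

The factor $\kappa\in(0,1]$ is the price of not knowing $F$. His Theorem 9.1 attains (1.2) for every fixed positive Lipschitz curve.

Formula (1.2) suggests that $\beta$ is well determined as soon as $n\|\tau\|^2$ is large. However, the efficient score contains $\tau$ as a factor, and a weak curve can be recovered only in part. We ask how far the result extends when $\|\tau\|$ is of order $\rho_n$, and what replaces it when it fails. For nonnegative curves with Lipschitz constant $L$, and under Condition F below, the answer is as follows.

| Size of the curve | Asymptotic minimax variance |
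|---|---|
| $\rho_n\gg n^{-1/3}$ | Schick's bound |
| $\rho_n\asymp n^{-1/3}$ | the same order, with a strictly larger constant |
| $n^{-5/12}\ll\rho_n\ll n^{-1/3}$ | $\big(\gamma_\kappa L^{-2/3}D^{2/3}HJ^{5/3}\,n^{5/3}\rho_n^4\big)^{-1}$ |
| $\rho_n=O(n^{-5/12})$ | no uniformly consistent estimator exists |

Here $\gamma_\kappa$ depends only on $\kappa$. The first three rows are cases of a single formula, (2.3) below. Positivity plays no role in (1.2), but it matters for weak curves. The threshold $n^{-5/12}$ lies below $n^{-2/5}$, the rate needed merely to detect a Lipschitz curve of arbitrary sign in Gaussian noise [Ingster and Suslina (2003)].

Several lines of work are related to ours. Markovic and Wang (2013) estimate a constant ratio of two curves under normal errors. A loss caused by many small nuisance parameters is familiar from regression with many instruments; see Bekker (1994) and Chao and Swanson (2005). In errors-in-variables models the efficient score is a posterior mean times an orthogonal residual [Bickel and Ritov (1987), Stefanski and Carroll (1987)], and we borrow this structure. Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006) showed, in other Gaussian models and over Sobolev classes, that a nonparametric minimax risk appears in the second order term of the semiparametric risk. Here such a risk enters at first order and can cancel almost all of the information. Sparse least favorable priors go back to Ingster's work on signal detection, and the use of a rescaled Bayes problem to define a minimax constant follows Donoho and Johnstone (1998). We are not aware of earlier thresholds or exact constants for weak curves in (1.1).

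The paper has three parts. Sections 2 and 3 state the results and study the limiting Bayes problem. Section 4 proves the lower bounds. Section 5 constructs the estimates, with two proofs deferred to Section 6.

NOTATION. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if the ratio is bounded and bounded away from zero. The symbol $\tilde O$ hides powers of $\log n$. For a path $X$, $X(I)$ is its increment over the interval $I$.

## 2. The minimax bound

Fix $0<b\le1$, $L>0$, $0<\beta_-<\beta_+<\infty$ and a bounded positive sequence $\{\rho_n\}$. Let $\mathscr T_n$ be the set of functions $\tau\ge0$ such that

$$|\tau(w)-\tau(w')|\le L|R(w)-R(w')|^b,\qquad \rho_n\le\|\tau\|\le2\rho_n .$$

Schick assumes that $R$ has a density on $[0,1]$ which is bounded and bounded away from zero. Then $\mathscr T_n$ lies between two ordinary Hölder classes, and our thresholds, which do not involve $L$, apply to those classes as well. Put

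$$\alpha=\frac b{2b+1},\qquad N=\lceil n^{1-2\alpha}\rceil,\qquad a=N^{-b},\qquad e_n=\rho_n^2/a^2 .$$

Thus $a\sim n^{-\alpha}$ and $na^2\sim N$. The condition for consistency will be

$$n^{1+2\alpha}\rho_n^4\to\infty,\qquad\text{equivalently}\qquad Ne_n^2\to\infty. \tag{2.1}$$

Let $\Theta$ be the set of functions $\theta:\mathbb R\to[0,\infty)$ with $|\theta(x)-\theta(y)|\le L|x-y|^b$, with the topology of locally uniform convergence. Draw $\theta$ from a stationary law $\Pi$ on $\Theta$, and observe

$$dX=\sqrt\nu\,\theta(x)\,dx+dB(x),\qquad x\in\mathbb R,$$

where $\nu>0$ and $B$ is an independent Brownian motion. Write $m(\Pi)=E\theta(0)$, $e(\Pi)=E\theta(0)^2$ and $\hat\theta=E(\theta(0)\mid X)$. Define

$$\mathcal I(\Pi)=\operatorname{Var}\hat\theta+\kappa\,m(\Pi)^2,\qquad \Gamma(e)=\Gamma(e;\nu,\kappa)=\inf\{\mathcal I(\Pi):e(\Pi)=e\}. \tag{2.2}$$

The minimax information turns out to be

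$$I_n(\beta)=NJH\,\Gamma(e_n;JD,\kappa). \tag{2.3}$$

**2.1 THEOREM.** *The function $\Gamma$ is continuous and satisfies $0<\Gamma(e)<\kappa e$ for $e>0$. The ratio $\Gamma(e)/e$ is nondecreasing and tends to $\kappa$ as $e\to\infty$. As $e\to0$,*

$$\Gamma(e)\sim\gamma_\kappa\,\nu^{2\alpha}L^{4\alpha-2}e^2,$$

*where $\gamma_\kappa\in(0,\infty)$ is the infimum (3.5) for $\nu=L=1$. In particular, $I_n(\beta)\asymp n\rho_n^4/(\rho_n^2+n^{-2\alpha})$.*

**2.2 DEFINITION.** Let $F\in\mathfrak F_0$. An *$F$-sequence* is a sequence $(\beta_n,\tau_n,F_n)$ in $[\beta_-,\beta_+]\times\mathscr T_n\times\mathfrak F_0$ such that $F_n$ is within $O(n^{-1/2})$ of $F$ in total variation and its variance tends to $\sigma^2$. Expectations along it are denoted by $E_n$. The constants $J$ and $\sigma^2$ always refer to $F$.

CONDITION F. The density $f$ is positive, and a version of $\ell$ satisfies $\sup_{|x-y|\le1}|\ell(x)-\ell(y)|<\infty$.

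The normal, logistic, Laplace and Student distributions satisfy this condition. It is used only for lower bounds.

**2.3 THEOREM.** *Let $0<b\le1$ and let $F\in\mathfrak F_0$ satisfy Condition F. The following hold even if $\pi_1$ and $R$ are known.*

(i) *Suppose (2.1) holds. For every estimator $\hat\beta_n$, every $\beta\in(\beta_-,\beta_+)$ and every $\eta>0$, there are a constant $C$ and an $F$-sequence with $\beta_n\to\beta$ such that*

$$\liminf_n E_n\min\{C,\ I_n(\beta_n)(\hat\beta_n-\beta_n)^2\}\ge1-\eta .$$

(ii) *If (2.1) fails, no estimator is consistent uniformly over $[\beta_-,\beta_+]\times\mathscr T_n$, even if $F$ is known.*

**2.4 THEOREM.** *Let $1/2<b\le1$ and suppose (2.1) holds. There is an estimator $\hat\beta_n$, whose construction uses only $b$, $L$ and $\{\rho_n\}$, such that*

$$\limsup_n E_n\min\{C,\ I_n(\beta_n)(\hat\beta_n-\beta_n)^2\}\le1 \tag{2.4}$$

*for all $\pi_1$ and $R$, all $F\in\mathfrak F_0$, all $F$-sequences and all $C$. If $n^\alpha\rho_n\to\infty$, then (2.4) also holds with $I_n^S(\beta_n,\tau_n)$ in place of $I_n(\beta_n)$.*

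**2.5 COROLLARY.** *Let $1/2<b\le1$, and suppose (2.1) and Condition F hold. There is an estimator satisfying (2.4) with $I_n^S(\beta_n,\tau_n)$, for all $F$-sequences and all $C$, if and only if $n^\alpha\rho_n\to\infty$.*

PROOF. Sufficiency is part of Theorem 2.4. Suppose $e_n\le e$ along a subsequence. We have $I_n^S\ge nJH\kappa\rho_n^2$. If $\beta_n\to\beta$, Theorem 2.1 and (3.7) below give $\liminf I_n^S/I_n\ge\kappa e/\Gamma(e)>1$ along this subsequence. Now apply Theorem 2.3(i) with small $\eta$. □

For $b\le1/2$, Proposition 5.3 attains the rate $I_n^{-1/2}$ under Schick's design assumption. We do not claim that the constant is attainable in that range.

## 3. The limiting problem

We use a countable dictionary of statistics of $X$. Its first two members are $\delta^1=1$ and $\delta^2=X[-\frac12,\frac12]$. The others have the form $g(X(I_1),\dots,X(I_q))$, where $g\in C_c^\infty(\mathbb R^q)$ and the intervals have dyadic endpoints. We choose them to be uniformly dense among all such statistics, and closed under time reflection. We list them, with repetitions, so that the first $p$ involve only multiples of $2^{-p}$.

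A *rule* is a finite linear combination of members of the dictionary. Bounded rules are dense in $L_2$ of every finite measure on the paths. For a square integrable statistic $\delta$ put

$$A(\delta,\Pi)=E\,\theta(0)\delta,\qquad V(\delta,\Pi)=\operatorname{Var}\delta+(E\delta)^2/\kappa .$$

Since $A=\operatorname{Cov}(\hat\theta,\delta)+m(\Pi)E\delta$, the Cauchy–Schwarz inequality gives

$$\mathcal I(\Pi)\ge A^2/V. \tag{3.1}$$

Also

$$A^2/V\ge2A-V=e(\Pi)-E(\delta-\theta(0))^2-(\kappa^{-1}-1)(E\delta)^2. \tag{3.2}$$

The right side of (3.2) equals $\mathcal I(\Pi)$ for $\delta=\hat\theta-(1-\kappa)m(\Pi)$. Let $\delta^\circ=\delta^2/\sqrt\nu$. For $\delta=\delta^\circ-(1-\kappa)m(\Pi)$ we obtain

$$A^2/V\ge e(\Pi)-(1-\kappa)m(\Pi)^2-L^2-1/\nu. \tag{3.3}$$

We shall also use the following fact. If $\omega$ is a fixed function with $0\le\omega\le1$ and $B'$ is a further Brownian motion, then

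$$\omega\,dX+(1-\omega^2)^{1/2}dB' \tag{3.4}$$

is an observation of the signal $\omega\theta$. Hence the posterior mean of $\omega(x)\theta(x)$ from such an observation is $\omega(x)$ times a conditional expectation of $E(\theta(x)\mid X)$.

**3.1 LEMMA.** (a) *$\Gamma(c^2e)\le c^2\Gamma(e)$ for $0<c<1$.*

(b) *$\Gamma(e')\le\Gamma(e)+e'-e$ for $e'>e\ge0$.*

(c) *For $e>0$ we have $\kappa e-L^2-1/\nu\le\Gamma(e)<\kappa e$ and $\Gamma(e)\ge c_0e^2/(1+e)$, where $c_0>0$ does not depend on $e$.*

PROOF. Part (a) follows from (3.4) with $\omega=c$.

For (b), replace $\theta$ by the constant $K$ with probability $(e'-e)/(K^2-e)$. Revealing whether this was done can only increase $E\hat\theta^2$. The change in the mean tends to zero as $K\to\infty$.

The first inequality in (c) follows from (3.1) and (3.3). For the last, apply (3.1) with $\delta=1$ and $\delta=\delta^\circ$. With $m=m(\Pi)$ this gives $\mathcal I\ge\kappa m^2$ and $\mathcal I\ge\kappa(e-Lm)_+^2/(e+1/\nu)$.

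For the strict inequality, take a nonzero function $\phi$ on $[0,1]$ which vanishes at the endpoints and has Hölder constant $L/2$. On the cells of a uniformly shifted grid of mesh $r$, place copies of $r^b\phi(\cdot/r)$ with independent random signs. This process has variance $v=r^{2b}\int\phi^2$. Add the constant $(e-v)^{1/2}$. For small $r$ the result lies in $\Theta$. Even when the shift is revealed, each sign is observed at a signal-to-noise ratio tending to zero with $r$. Hence $\mathcal I=\kappa(e-v)+o(v)<\kappa e$ for small $r$. □

The lower bounds use priors made of independent blocks. Let $\Phi_M$ be the compact set of nonnegative functions on $[0,M]$ which vanish at both endpoints and have Hölder constant at most $L$. Since they are nonnegative, any concatenation of them belongs to $\Theta$. For a probability $\Lambda$ on $\Phi_M$, let $\hat\phi$ be the posterior mean of $\phi$ given $\sqrt\nu\,\phi\,dx+dB$ on $[0,M]$. With the inner product of $L_2[0,M]$, put

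$$m(\Lambda)=\frac1M\int\langle\phi,1\rangle\,d\Lambda,\qquad e(\Lambda)=\frac1M\int\|\phi\|^2d\Lambda,\qquad \mathcal I(\Lambda)=\frac1ME\|\hat\phi\|^2-(1-\kappa)m(\Lambda)^2,$$

$$\mathcal E(\Lambda)=\frac1M\iint\langle\phi,\phi'\rangle\exp(\nu\langle\phi,\phi'\rangle)\,d\Lambda\,d\Lambda-(1-\kappa)m(\Lambda)^2 .$$

Both $\mathcal I(\Lambda)$ and $\mathcal E(\Lambda)$ are at least $\kappa m(\Lambda)^2$. Define

$$\gamma=\inf\{\mathcal E(\Lambda)/e(\Lambda)^2:\ M>0,\ e(\Lambda)>0\}. \tag{3.5}$$

Let $Z_\phi$ be the likelihood ratio of $\phi$ against pure noise $P_0$. Then

$$E\|\hat\phi\|^2=E_0\frac{\|\int\phi Z_\phi\,d\Lambda\|^2}{\int Z_\phi\,d\Lambda},\qquad E_0Z_\phi Z_{\phi'}=\exp(\nu\langle\phi,\phi'\rangle).$$

The map $\phi\mapsto Z_\phi$ is continuous into $L_1(P_0)$. Thus, for fixed $M$, all four functionals are weakly continuous in $\Lambda$. We call $\Lambda$ *simple* if it is supported by finitely many functions with Hölder constants less than $L$. Simple laws are weakly dense.

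Concatenating independent blocks and shifting uniformly gives a stationary law with the same $m$ and $e$ and no larger $\mathcal I$. Apply this to the block which is drawn from $\Lambda$ with probability $q$ and is zero otherwise. The denominator in the last display is then at least $1-q$, so this block has $\mathcal I\le q^2(\mathcal E(\Lambda)+O(q))$. Therefore

$$\limsup_{e\to0}\Gamma(e)/e^2\le\gamma. \tag{3.6}$$

By Lemma 3.1(c), $\gamma>0$.

**3.2 LEMMA.** *Let $\Pi$ be stationary with $e(\Pi)<\infty$. There are simple laws $\Lambda_j$, on blocks of suitable lengths, with $e(\Lambda_j)\to e(\Pi)$ and $\limsup\mathcal I(\Lambda_j)\le\mathcal I(\Pi)$.*

PROOF. Fix a small $\eta>0$. Let $\omega$ be the trapezoid on $[0,M]$ with height $1-\eta$ and ramps of length $\eta M$. On the event $G=\{\max_{[0,M]}\theta\le L\eta(\eta M)^b\}$ we have $\omega\theta\in\Phi_M$. Outside $G$, Hölder continuity makes $M^{-1}\int_0^M\theta^2$ at least a constant times $M^{2b}$. Hence $P(G)\to1$ as $M\to\infty$.

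Let $\Lambda$ be the law of $\omega\theta$ given $G$, and let $X'$ be the observation (3.4) on $[0,M]$. Since $\theta\ge0$,

$$0\le\hat\phi(X')\le E(\omega\theta\mid X')/P(G\mid X').$$

The event $\{P(G\mid X')>1-\eta\}$ therefore contributes at most $E\hat\theta^2/P(G)$ to $M^{-1}E\|\hat\phi\|^2$. Its complement has probability tending to zero. The variables $M^{-1}\int_0^M\theta^2$ are uniformly integrable by stationarity, and so are the variables $M^{-1}\|\hat\phi\|^2$ by Jensen's inequality. Thus $\limsup_M M^{-1}E\|\hat\phi\|^2\le E\hat\theta^2$.

The limits of $m(\Lambda)$ and $e(\Lambda)$ are within $O(\eta)$ of $m(\Pi)$ and $e(\Pi)$. Let $\eta\to0$ and approximate by simple laws. □

The next lemma shows that one fixed rule nearly attains the minimax information, even when the signal vanishes.

**3.3 LEMMA.** *Let $\Pi_n$ be stationary, with $m_n=m(\Pi_n)$ and $0<e_n'=e(\Pi_n)\to e<\infty$. Put $\Gamma_n=\Gamma(e)$ if $e>0$ and $\Gamma_n=\gamma e_n'^2$ if $e=0$. There is a subsequence along which, for every $\eta\in(0,1)$, some rule $\delta$ satisfies*

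$$\liminf\frac{A(\delta,\Pi_n)^2}{V(\delta,\Pi_n)\Gamma_n}\ge1-\eta,\qquad \liminf V(\delta,\Pi_n)>0,\qquad\liminf\frac{|A(\delta,\Pi_n)|}{m_n+e_n'}>0 .$$

PROOF. The sets $\{\theta\in\Theta:\theta(0)\le K\}$ are compact. Let $E_\theta$ denote expectation for fixed $\theta$. If $\delta-\delta^\circ$ is a bounded rule, then $E_\theta(\delta-\theta(0))$ and $E_\theta(\delta-\theta(0))^2$ are bounded continuous functions of $\theta$.

*The case $e>0$.* Along a subsequence, $\Pi_n$ converges weakly to a stationary $\Pi$, with $m_n\to m(\Pi)$ and $e(\Pi)\le e$. Choose $\delta$, with $\delta-\delta^\circ$ bounded, close to $\hat\theta-(1-\kappa)m(\Pi)$ in mean square under $\Pi$. By (3.2), the limit of $2A-V$ under $\Pi_n$ is close to $\mathcal I(\Pi)+e-e(\Pi)$. This is at least $\Gamma(e)$ by Lemma 3.1(b). In particular $A$ stays away from zero, and so does $V\ge A^2/e_n'$.

*The case $e=0$.* If $m_n/e_n'\to\infty$ along a subsequence, take $\delta=1$. Otherwise $m_n=O(e_n')$. For every rule, $V(\delta,\Pi_n)$ tends to its value $V_0(\delta)$ under pure noise. It is therefore enough to find a rule with $V_0(\delta)>0$ that satisfies the first inequality.

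Consider the measures

$$\mu_n(d\theta)=\theta(0)\,\Pi_n(d\theta)/e_n'.$$

Their masses are bounded and $\int\theta(0)\,d\mu_n=1$. Thus a subsequence converges weakly to a finite measure $\mu$ with $e_*=\int\theta(0)\,d\mu\le1$. Let $P_\mu=\int P_\theta\,d\mu$, and note that $A(\delta,\Pi_n)/e_n'=\int E_\theta\delta\,d\mu_n$.

Suppose $e_*<1$. Subtract a bounded rule from $\delta^\circ$ so that the difference $\delta$ is small both in $L_2(P_0)$ and in $L_1(P_\mu)$. Then

$$A(\delta,\Pi_n)/e_n'=1+\int E_\theta(\delta-\theta(0))\,d\mu_n\to1-e_*+\int\delta\,dP_\mu,$$

while $V_0(\delta)$ is positive and as small as we please. So the limit of $A^2/(Ve_n'^2)$ can be made arbitrarily large.

Suppose $e_*=1$. On the window $[-M,M]$, the measure $P_\mu$ has density $Z=\int Z_\theta\,d\mu$ with respect to $P_0$. Approximate truncations of $Z-(1-\kappa)E_0Z$ by bounded rules. This shows that the supremum of $(\int\delta\,dP_\mu)^2/V_0(\delta)$ over bounded rules is at least

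$$Q_M=E_0Z^2-(1-\kappa)(E_0Z)^2=\iint\Big\{\exp\Big(\nu\int_{-M}^M\theta\theta'\Big)-1+\kappa\Big\}d\mu\,d\mu,$$

which may be infinite. It remains to prove that $\sup_MQ_M\ge\gamma$.

Let $\Lambda_n$ be the law under $\Pi_n$ of

$$\phi(x)=\min\{\theta(x),\,K,\,Lx^b,\,L(M-x)^b\},\qquad 0\le x\le M.$$

Then $\phi\in\Phi_M$ and $\phi\le\theta\wedge K$. Equality holds outside a fraction $r=2(K/L)^{1/b}/M<1$ of the block. Split the exponential in $\mathcal E$ as $(\exp-1)+1$. By stationarity,

$$\mathcal E(\Lambda_n)\le e_n'^2\iint\Big\{\exp\Big(\nu\int_{-M}^M(\theta\wedge K)(\theta'\wedge K)\Big)-1\Big\}d\mu_n\,d\mu_n+m_n^2(\kappa+2r),$$

$$e(\Lambda_n)\ge(1-r)\,e_n'\int\min\{\theta(0),K^2/\theta(0)\}\,d\mu_n .$$

Both integrands are bounded and continuous. Since $\mathcal E(\Lambda_n)\ge\gamma e(\Lambda_n)^2$, we obtain in the limit

$$Q_M+2r\mu(\Theta)^2\ge\gamma(1-r)^2\Big(\int\min\{\theta(0),K^2/\theta(0)\}\,d\mu\Big)^2 .$$

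Let $M\to\infty$ and then $K\to\infty$. □

PROOF OF THEOREM 2.1. All statements except the limit at zero follow from Lemma 3.1. Apply Lemma 3.3 and (3.1) to nearly optimal priors. Together with (3.6) this gives $\Gamma(e)\sim\gamma e^2$. The substitution $\phi(x)=Lc^b\phi_1(x/c)$ with $\nu L^2c^{2b+1}=1$ shows that $\gamma=\gamma_\kappa\nu^{2\alpha}L^{4\alpha-2}$. □

The same rescaling gives $\Gamma(c^{2b}e;c^{-2b-1}\nu,\kappa)=c^{2b}\Gamma(e;\nu,\kappa)$. Changing $\kappa$ by some factor changes $\mathcal I$ by at most that factor. Hence Theorem 2.1 implies

$$\Gamma(e_n';\nu_n,\kappa_n)\sim\Gamma(e_n;\nu,\kappa)\qquad\text{if } e_n'\sim e_n,\ \nu_n\to\nu,\ \kappa_n\to\kappa. \tag{3.7}$$

## 4. Lower bounds

We may replace $W$ by $R(W)$, so let $R$ be uniform. We use the van Trees inequality [Gill and Levit (1995)] in the following form. If a family of densities, absolutely continuous in $t\in[-t_*,t_*]$, has Fisher information at most $I$, then its quadratic Bayes risk under the squared cosine prior is at least $(I+10/t_*^2)^{-1}$.

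Fix $\beta\in(\beta_-,\beta_+)$, write $I_n=I_n(\beta)$ and $\nu=JD$, and assume (2.1). Assume for the moment that $e_n\to e\in[0,\infty]$.

*The prior on the curve.* Fix a small $\eta>0$. If $e=\infty$, let $\theta$ be the constant $(1+\eta)e_n^{1/2}$ and put $\bar m=a\theta$.

If $e<\infty$, divide $[0,N]$ into blocks of length $M$ and a remainder, on which $\theta=0$. Independently on each block, draw $\theta$ from a simple law $\Lambda$ with probability $q_n$, and set it to zero otherwise. Put $\bar m=aq_nm(\Lambda)$. We make the following choices.

- If $0<e<\infty$, then $q_n=1$, $e<e(\Lambda)<2e$ and $\mathcal I(\Lambda)\le(1+\eta)\Gamma(e)$. This is possible by Lemma 3.2 and the continuity of $\Gamma$.
- If $e=0$, then $\mathcal E(\Lambda)\le(1+\eta)\gamma e(\Lambda)^2$ and $q_n=(1+\eta)e_n/e(\Lambda)$.

In all three cases $\kappa\bar m^2\le2a^2\Gamma(e_n)$ for large $n$.

*The path.* Put $d(U)=1-U+\beta U$ and $h(U)=U-\beta\pi_1d(U)/D$. Then

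$$Ehd=0,\qquad Eh^2=H,\qquad \bar h:=Eh=H(1-\beta),\qquad 1=c_d\,d+(1-\beta)h,$$

where $c_d=Ed/D$. Let $\chi$ be a bounded Lipschitz function, close to the identity in $L_2(F)$, with $E\chi(\varepsilon)=0$ and $E\chi(\varepsilon)\ell(\varepsilon)=1$. Put $s_\chi=JE\varepsilon\chi(\varepsilon)-1$.

Let $F_v$ be the law of $\varepsilon'+v(1+s_\chi)$, where $\varepsilon'$ has density $f_v=f(1-vJ\chi)$. For small $v$ it belongs to $\mathfrak F_0$. Its variance and its total variation distance from $F$ are $\sigma^2+O(v)$ and $O(v)$.

For $|t|\le t_*=KI_n^{-1/2}$ consider the parameters $\beta+t$, $F_v$ and $\tau_t$, where

$$v=-\kappa\bar h\bar mt,\qquad \tau_t(w)=(1-t\beta\pi_1/D)\,a\theta(Nw)-c_ds_\chi v+C_0\bar mt_* .$$

Here $C_0>\kappa|\bar hc_ds_\chi|$, so that $\tau_t>0$. We have $t_*\to0$ and $\bar mt_*=O(n^{-1/2})$. When $e<\infty$, the expected number of nonzero blocks tends to infinity. Hence, with prior probability tending to one, $\tau_t\in\mathscr T_n$ for all $|t|\le t_*$.

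If $\theta$ were known, the score for $t$ from one observation would be, to first order, $a\theta(NW)h\ell+\bar m\,w$, where

$$w(U,\varepsilon)=\kappa\bar h\,\{J\chi-\ell-s_\chi(1-\beta)h\ell\}.$$

Direct calculation gives $E(wd\ell)=0$. As $\chi$ tends to the identity,

$$E(wh\ell)\to-(1-\kappa)JH,\qquad Ew^2\to(1-\kappa)JH. \tag{4.1}$$

**4.1 LEMMA.** *Let Condition F hold, and let $I(t)$ be the Fisher information of the sample after $\theta$ has been integrated out. If $\chi$ is close enough to the identity, depending only on $\eta$, $\beta$, $\pi_1$ and $F$, then $\sup_{|t|\le t_*}I(t)\le(1+5\eta)I_n$ for large $n$.*

PROOF. Condition F gives $\exp(|\ell(x)|)f(x)\le C\{f(x-1)+f(x+1)\}$. Thus $E\exp|\ell(\varepsilon)|<\infty$.

If $e=\infty$, then $I(t)\sim n\bar m^2E(h\ell+w)^2$, and the claim follows from (4.1) and Theorem 2.1.

Let $e<\infty$, and take any sequence of points $t$. Condition on the numbers of observations in the blocks, which are ancillary. The blocks are then independent. Their counts are $Ma^{-2}(1+o(1))$ outside an event whose probability is smaller than every power of $n$. That event contributes negligibly, since the information is always $O(n)$. The remainder of the interval contributes $o(n\bar m^2)=o(I_n)$.

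Consider one block. Let $y_i$ be the $i$th response minus the shift it would have if the block were zero. Under the law $P_0^n$ of a zero block, the $y_i$ have density $f_v$. A function $\phi$, with values $\phi_i$ at the design points, adds the shifts $x_i=(d(U_i)+o(1))a\phi_i$. Its likelihood ratio is $Z_\phi^n=\prod f_v(y_i-x_i)/f_v(y_i)$. If $\phi$ were observed, the score would be $S_\phi+q_nS_\phi'$, with

$$S_\phi=a\sum_i(h(U_i)+o(1))\phi_i\,\ell_v(y_i-x_i),\qquad S'_\phi=m(\Lambda)\,a\sum_iw_t(U_i,y_i-x_i).$$

Here $\ell_v=\ell+O(v)$ is the score of $f_v$. The function $w_t$ differs from $w$ by $o(1)$ in its coefficients and by a bounded term $O(v)$. Because $v/a\to0$, the terms $O(v)$ and the factors $1-vJ\chi$ are negligible within a block.

The score of the observed block is the conditional expectation of $S_\phi+q_nS'_\phi$. So its second moment is at most

$$E(\hat S+q_nS'_\phi)^2,\qquad \hat S=\frac{q_n\int S_\phi Z^n_\phi\,d\Lambda}{1-q_n+q_n\int Z_\phi^n\,d\Lambda}. \tag{4.2}$$

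All moments of $Z^n_\phi$, $S_\phi$ and $S'_\phi$ are bounded under $P_0^n$. Indeed, each factor of $Z^n_\phi$ has mean one and logarithm at most $Ca(|\ell(y_i)|+1)$ in absolute value. Its $j$th moment is therefore $1+O(a^2)$, and there are $O(a^{-2})$ factors. For $g=\ell$ or $g=\chi$, the difference $g(y-x)-g(y)$ is bounded, tends to zero in measure as $x\to0$, and has $F$-mean $-xE(g\ell)+o(x)$. This bounds the moments of the two sums.

These facts also show that replacing $y_i-x_i$ by $y_i$ changes the two sums by $o_P(1)$, because $Ehd=0$ and $E(wd\ell)=0$.

By local asymptotic normality and the central limit theorem, the three variables converge jointly under $P_0^n$, for the finitely many $\phi$, to

$$Z_\phi,\qquad (JH)^{1/2}\int\phi\,dB',\qquad m(\Lambda)\zeta .$$

Here $B'$ is a Brownian motion, and $(B',\zeta)$ is centered Gaussian and independent of all the $Z_\phi$. Moreover $E\zeta^2=MEw^2$, and the covariance of $\zeta$ with the second variable is $\langle\phi,1\rangle E(wh\ell)$.

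The variable $|\hat S|/q_n$ is at most $\max|S_\phi|$ when $q_n=1$, and at most $2\max|S_\phi|Z^n_\phi$ when $q_n\le1/2$. We may therefore pass to the limit in (4.2), written as an expectation under $P_0^n$. Divided by $Mq_n^2$, it tends to

$$JH\{\mathcal K+(1-\kappa)m(\Lambda)^2\}+m(\Lambda)^2\{2E(wh\ell)+Ew^2\},$$

where $\mathcal K=\mathcal I(\Lambda)$ if $e>0$ and $\mathcal K=\mathcal E(\Lambda)$ if $e=0$. By (4.1) and $\mathcal K\ge\kappa m(\Lambda)^2$, this is at most $(1+\eta)JH\mathcal K$. Summing over the blocks proves the lemma. □

PROOF OF THEOREM 2.3. (i) Project $\hat\beta_n-\beta$ onto $[-t_*,t_*]$. The squared error of the projection, multiplied by $I_n$, is at most $\min\{4K^2,I_n(\hat\beta_n-\beta-t)^2\}$. Curves outside $\mathscr T_n$ contribute $o(1)$ to this bounded loss. By Lemma 4.1 and the van Trees inequality, the maximal risk is at least

$$(1+5\eta+10/K^2)^{-1}-o(1).$$

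The error distributions used are $F_v$ with $|v|\le C_1n^{-1/2}$, where neither $\chi$ nor $C_1$ depends on $e$. Every subsequence of $\{e_n\}$ has a further subsequence converging in $[0,\infty]$. The bound therefore holds without the assumption that $e_n$ converges. By (3.7), $I_n(\beta+t)\sim I_n$. Take $K$ large and $\eta$ small, and choose nearly maximizing parameters for each $n$.

(ii) Pass to a subsequence on which $Ne_n^2$ is bounded and $Ne_n$ is either bounded or tends to infinity. Keep $F$ fixed and let $\beta$ range over $[\beta_-,\beta_+]$.

In the first case take $\tau=\rho_n$. The information for $\beta$ is $O(n\rho_n^2)=O(1)$.

In the second case take $\tau=a\theta(N\cdot)$, with a simple $\Lambda$ and $q_n=2e_n/e(\Lambda)$. Then $\tau\in\mathscr T_n$ with probability tending to one. The moment bounds in the proof of Lemma 4.1 apply with $U$ in place of $h$ and with $S'_\phi=0$. They show that the information is $O(Nq_n^2)=O(1)$, uniformly in $\beta$.

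In both cases the van Trees inequality bounds the risk away from zero. □

## 5. Construction of minimax estimates

Let $b>1/2$, so that $\alpha>1/4$. We first turn the sample into nearly normal cell means, and then estimate their common direction in the plane. Only the ranks of the $W_i$ are used, so in the analysis we may again take $R$ uniform. Let $p\ge2$ be an integer with $2^p\le\log n$, and put $\Delta=2^{-p}$ and $k=N/\Delta$. Undefined quantities are given arbitrary values.

*Step 1: preliminary estimates.* Set aside two subsamples of size $\lfloor n/\log n\rfloor$. Divide the first, by the order of $W$, into $N$ cells of nearly equal counts. In each cell and group take the median of $\lceil\log^2n\rceil$ means of disjoint, nearly equal sets of responses [Nemirovsky and Yudin (1983)]. Call the resulting step function $\hat r(U,W)$.

On the second subsample form the residuals $Y-\hat r$. Let $g_1,g_2,\dots$ be smooth compactly supported functions, uniformly dense in $C_0(\mathbb R)$. List them, with repetitions, so that $g_j$, $g_j'$ and $g_j''$ are bounded by $j$. Among those with $j\le\log n$, let $\hat g$ maximize twice the empirical mean of $g'$ minus the empirical variance of $g$. This is the criterion of Cox (1985), with centering.

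Let $\psi$ be $\hat g$ divided by the empirical mean of $\hat g'$, and let $\hat v$ be the empirical variance of $\psi$. Let $\hat\sigma^2$ be the mean squared residual, and put $\hat s=(\hat\sigma^2/\hat v-1)_+^{1/2}$.

*Step 2: cell means.* Let $n'$ observations remain, and put $m=\lfloor n'/k\rfloor$. Cut $[0,1]$ into $k$ cells at their order statistics of ranks $m,2m,\dots,(k-1)m$, and discard these cut points. Let $\hat\pi_u$ be the sample proportions. In each cell retain the first $m_u=\lfloor(1-1/\log n)m\hat\pi_u\rfloor$ members of group $u$, in the original order of the sample.

Put $\tilde Y=\hat r+\psi(Y-\hat r)$, and let $\hat\mu$ be the mean of $\tilde Y-Y$ over all retained observations. For $l=1,\dots,k$, let $S_l\in\mathbb R^2$ have the coordinates

$$(m_u/\hat v)^{1/2}\,\{\text{mean of the retained }\tilde Y\text{ in cell }l\text{ and group }u\ -\ \hat\mu\},\qquad u=0,1 .$$

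Let $c=(c_0,c_1)$ be the unit vector proportional to $(m_0^{1/2},m_1^{1/2})$.

*Step 3: the direction.* Put $u(t)=(\cos t,\sin t)$, $x_l(t)=S_l\cdot u(t)$, $y_l(t)=S_l\cdot u'(t)$ and $\lambda=(1+e_n)^{-1/2}$. Let $\tilde t$ maximize

$$\sum_lx_l(t)+\lambda\sum_lx_l(t)^2,\qquad 0\le t\le\pi/2. \tag{5.1}$$

A vector $x\in\mathbb R^k$ defines a path on the grid of mesh $\Delta$ in $[0,N]$, with increments $\Delta^{1/2}x_l$. Let $\delta_l(x)\in\mathbb R^p$ consist of $\delta^1,\lambda\delta^2,\delta^3,\dots,\delta^p$, applied to this path with the origin moved to $(l-1)\Delta$. A component is set to zero if its intervals leave $[0,N]$. With $\bar\delta=k^{-1}\sum_l\delta_l(x)$, define

$$G(t)=\sum_l\delta_l(x(t))\,y_l(t),\qquad \Sigma(x,t)=\frac1k\sum_l\delta_l(x)\delta_l(x)^T+\hat s^2(c\cdot u'(t))^2\,\bar\delta\bar\delta^T .$$

We combine these estimating functions as in Hansen (1982) and take one Newton step:

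$$\hat w=-\{\Sigma(x(\tilde t),\tilde t)+p^{-1}I\}^{-1}G'(\tilde t),\qquad \hat t=\tilde t-\frac{\hat w^TG(\tilde t)}{\hat w^TG'(\tilde t)},\qquad \hat\beta_n=\frac{c_0}{c_1}\tan\hat t .$$

The analysis of Steps 1 and 2 is linked to that of Step 3 by the following condition, in which all quantities other than $\nu$ and $\kappa$ may depend on $n$.

CONDITION G. We have

$$S_l=\vartheta_lu(t_0)+\xi_l+k^{-1/2}Tc+r_l,\qquad \vartheta_l=(\nu_n/\Delta)^{1/2}\int_{(l-1)\Delta}^{l\Delta}\theta,$$

with the following properties.

- The quantities $t_0\in[0,\pi/2]$, $c$, $\hat s$, $\nu_n$ and $\theta$ are nonrandom.
- The function $\theta\ge0$ on $[0,N]$ has Hölder constant at most $L$, average $m_n$, and mean square $e_n'\in[e_n/2,5e_n]$.
- The sequence $\hat s$ is bounded, $\nu_n\to\nu>0$, and $1+\hat s^2(c\cdot u'(t_0))^2\to1/\kappa$.
- The $\xi_l$ are independent standard normal vectors, and $T=\hat s\zeta+o_P(1)$ for a standard normal $\zeta$ independent of them.
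- $\sum_l|r_l|^2=O_P(n^{1/2-2\alpha})$.

**5.1 PROPOSITION.** *Let $F\in\mathfrak F_0$, and consider an $F$-sequence with $\beta_n\to\beta$. There are $\sigma$-fields $\mathscr A_n$ and events $\Omega_n\in\mathscr A_n$, with probabilities tending to one, that have the following property. At any sequence of points of $\Omega_n$, the conditional laws given $\mathscr A_n$ satisfy Condition G on an enlarged probability space. Moreover $\nu=JD$, $\kappa$ is as in Section 1, and*

$$\tan t_0=\beta_nc_1/c_0,\qquad c_u^2\to\pi_u,\qquad a^2e_n'\sim\|\tau_n\|^2,\qquad am_n\sim\bar\tau_n .$$

**5.2 PROPOSITION.** *Suppose (2.1) holds. There is a sequence $p=p_n\to\infty$, depending only on $b$, $L$ and $\{\rho_n\}$, such that Condition G implies*

$$\limsup_nE\min\{C,\ \nu N\Gamma(e_n';\nu,\kappa)(\hat t-t_0)^2\}\le1\qquad\text{for all }C.$$

*If $e_n\to\infty$, then $\Gamma(e_n';\nu,\kappa)$ may be replaced by $e_n'-(1-\kappa)m_n^2$.*

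PROOF OF THEOREM 2.4. We may assume that $\beta_n\to\beta$. Apply Proposition 5.2 conditionally on $\mathscr A_n$. Since $\hat t-t_0\to0$ in probability,

$$(\hat\beta_n-\beta_n)^2=(1+o_P(1))\,\frac{D^2}{\pi_0\pi_1}(\hat t-t_0)^2 .$$

Also $JHD^2/(\pi_0\pi_1)=\nu$. By monotonicity and (3.7), $\Gamma(e_n)\le(1+o(1))\Gamma(e_n')$, and $\beta_n$ may be replaced by $\beta$ in $I_n$. This proves (2.4). The last assertion follows from $I_n^S(\beta_n,\tau_n)\sim NJH\{e_n'-(1-\kappa)m_n^2\}$. □

If only the rate is wanted, a much simpler estimate works for every $b$, and it does not use $\rho_n$. Divide $[0,1]$ into $N$ intervals of equal length. Put $V_i=Y_i(1-U_i,U_i)^T$, and let $\tilde t$ maximize over $[0,\pi/2]$ the function

$$\frac an\sum_iV_i\cdot u(t)+\frac N{n(n-1)}\sum(V_i\cdot u(t))(V_j\cdot u(t)).$$

The second sum is over the pairs $i\ne j$ with $W_i$ and $W_j$ in the same interval. Put $\tilde\beta_n=(\hat\pi_0/\hat\pi_1)\tan\tilde t$.

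**5.3 PROPOSITION.** *Let $0<b\le1$, let (2.1) hold, and let $R$ have a density on $[0,1]$ which is bounded and bounded away from zero. Then $\tilde\beta_n-\beta_n=O_P(I_n^{-1/2})$ along every $F$-sequence.*

PROOF. Let $\tan t_0=\beta_n\pi_1/\pi_0$. The mean of the criterion is $A_1\cos(t-t_0)+A_2\cos^2(t-t_0)$, where $A_1\asymp a\bar\tau_n$ and $A_2\asymp N\sum_I(\int_I\tau_n\,dR)^2$. Since $\tau_n\ge0$ and $\tau_n$ oscillates by $O(a)$ on each interval $I$, we have $\|\tau_n\|^2\le C(A_1+A_2)$.

The centered criterion is a trigonometric polynomial of degree two. The $\tau_n$ are uniformly bounded, so Hoeffding's variance formula bounds the variances of its coefficients by

$$C(a^2/n+\rho_n^2/n+N/n^2)\asymp(a+\rho_n)^2/n.$$

Comparing the criterion at $\tilde t$ and at $t_0$ gives $\tilde t-t_0=O_P((a+\rho_n)n^{-1/2}\rho_n^{-2})=O_P(I_n^{-1/2})$. The error from $\hat\pi_u$ is $O_P(n^{-1/2})$, which is no larger. □

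**5.4 REMARK.** If $F$ is known, Theorems 2.3(i) and 2.4 hold with $\kappa=1$ and $F_n=F$. To see this, take $v=0$ in Section 4, and take $\hat\mu=\int\psi\,dF$ and $\hat s=0$ above.

As $e\to0$, nearly least favorable priors satisfy $m(\Pi)\asymp e$. The upper bound follows from $\mathcal I\ge\kappa m^2$, and the lower bound from the case $e_*<1$ in Lemma 3.3. Hence $\gamma_\kappa<\gamma_1$ whenever $\kappa<1$. For these priors $m^2/e\to0$, so (1.2) predicts that ignorance of $F$ costs nothing asymptotically. In fact it costs a constant factor whenever $F$ is nonnormal, satisfies Condition F, and $\beta\neq1$.

## 6. Proofs of the propositions

We need the following result of Zhai (2018). If $\xi_1,\dots,\xi_m$ are independent, identically distributed centered vectors in $\mathbb R^d$ with $|\xi_i|\le K$, then the $L_2$-Wasserstein distance between $m^{-1/2}\sum\xi_i$ and the centered normal vector with the same covariance is at most $5d^{1/2}K(1+\log m)m^{-1/2}$.

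PROOF OF PROPOSITION 5.1. Let $\mathscr A_n$ be generated by the two preliminary subsamples, all the $U_i$, the cut points and the cell memberships. The statements in the next three paragraphs hold on events $\Omega_n\in\mathscr A_n$ whose probabilities tend to one.

Each mean used in $\hat r$ has bias $O(a)$ at every point of its cell and variance $\tilde O(a^2)$. Chebyshev's inequality and a binomial tail bound give $\sup|\varrho-\hat r|=\tilde O(a)$, where $\varrho$ is the regression function.

For $j\le\log n$, the empirical means of $g_j$, $g_j^2$ and $g_j'$ are consequently within $\tilde O(a)$ of their integrals under both $F_n$ and $F$. Since $2\int g'\,dF-\operatorname{Var}_Fg=J-\operatorname{Var}_F(g-\ell)$, we obtain

$$\operatorname{Var}_F(\psi-\ell/J)\to0,\qquad\int\psi'\,dF_n=1+\tilde O(a),\qquad\operatorname{Var}_{F_n}\psi=\hat v+\tilde O(a).$$

The functions $\psi$, $\psi'$ and $\psi''$ are $\tilde O(1)$. The variables $\varepsilon^2$ are uniformly integrable under the $F_n$. Hence $\hat\sigma^2\to\sigma^2$, $\hat v\to1/J$ and $\hat s^2\to J\sigma^2-1$.

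All cells have length $(1+o(1))/k$ and contain enough members of both groups. Let $\phi$ be the piecewise linear map of $[0,1]$ that sends the regular grid of mesh $1/k$ to the cell boundaries. Its slopes are $1+o(1)$. Define $\theta(x)=a^{-1}\tau_n(\phi(x/N))$, multiplied by a constant $1+o(1)$ that makes its Hölder constant at most $L$.

Now condition on $\mathscr A_n$. The retained pairs $(W_i,\varepsilon_i)$ are independent, and each $W_i$ is uniform on its cell. The cell averages of $\varrho$ contribute exactly $\vartheta_lu(t_0)$ to $S_l$, where

$$\nu_n\sim\frac{(m_0+\beta_n^2m_1)a^2}{\hat v\Delta}\to JD .$$

Furthermore $(c\cdot u'(t_0))^2\to H(1-\beta)^2$, which identifies $\kappa$.

Write $z=\varrho-\hat r$. The variable

$$\tilde Y-\varrho-\psi(\varepsilon)=\psi(\varepsilon+z)-\psi(\varepsilon)-z$$

is $\tilde O(a)$ and has mean $\tilde O(a^2)$. The deviation of $\varrho$ from its cell average is $O(a)$ and has mean zero. The contribution of these two terms to the standardized cell means has total expected square

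$$\tilde O(ka^2+na^4)=\tilde O(n^{1-4\alpha}).$$

Put $\psi_0=\psi-\int\psi\,dF_n$, and let $\varepsilon^*$ be $\varepsilon1\{|\varepsilon|\le\log n\}$ minus its mean. Apply Zhai's bound, independently in each cell and group, to the standardized sum of the vectors $(\psi_0(\varepsilon),\varepsilon^*-\psi_0(\varepsilon))$. This couples each sum to a normal pair with mean squared error $\tilde O(1/m)$. Let the $\xi_l$ consist of the first coordinates of these pairs, scaled to variance one.

The coupling errors and the change of scale have total expected square $\tilde O(k/m+ka^2)=\tilde O(n^{1-4\alpha})$. Since $\alpha>1/4$, this is $o(n^{1/2-2\alpha})$. Thus the representation in Condition G holds with

$$T=(n''/\hat v)^{1/2}\Big(\int\psi\,dF_n-\hat\mu\Big)=(n''\hat v)^{-1/2}\sum_i\{\varepsilon_i^*-\psi_0(\varepsilon_i)\}+o_P(1),$$

where $n''=k(m_0+m_1)$ and the sum is over the retained observations. Here we used that $F_n$ has mean zero and that $\operatorname{Var}(\varepsilon-\varepsilon^*)\to0$.

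Finally, $\operatorname{Cov}_F(\ell/J,\varepsilon-\ell/J)=0$. So the covariance within each normal pair tends to zero, and the variance of its second coordinate tends to $\sigma^2-1/J$. Regressing the second coordinates on the first gives $T=\hat s\zeta+o_P(1)$, with $\zeta$ independent of the $\xi_l$. □

PROOF OF PROPOSITION 5.2. We first fix $p$. The bounds up to (6.5) are uniform over all $\theta$, $t_0$ and $c$ allowed by Condition G, over $1/p\le\nu_n\le p$ and $\hat s\le p$, and over all random $T$ and $r$ with $|T|\le p$ and $\sum|r_l|^2\le pn^{1/2-2\alpha}$. Constants may depend on $p$. Put $z_l=k^{-1/2}Tc+r_l$, so that $\sum|z_l|^2=O(1)$.

*Size of the signal.* Put $Q=\int\theta+\lambda\int\theta^2$. By (2.1), $Q/\sqrt k\to\infty$. Also $\lambda^2\sum\vartheta_l^2=O(k)$. Hölder continuity gives

$$\sup\theta^2\le C\{e_n'+(Ne_n')^{2\alpha}\}=o(Ne_n').$$

Thus a bounded stretch of $[0,N]$ carries a vanishing fraction of both $\int\theta$ and $\int\theta^2$.

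Let $x_l^\circ=\vartheta_l+\xi_l\cdot u(t_0)$ and $\xi_l^\perp=\xi_l\cdot u'(t_0)$. These two sequences are independent. Put $g=\sum_l\vartheta_lE\delta_l(x^\circ)$. If $\tilde\theta$ is a local average of $\theta$ over a bounded window, then $\int\theta\tilde\theta\ge\int\theta^2-C\int\theta$, because $\theta\ge0$. This shows that $\sum\vartheta_l+\lambda\sum\vartheta_l^2\asymp Q$. Applied to the first two components of $g$, it also shows that $|g|\asymp Q$.

*The starting value.* Up to a constant, (5.1) equals

$$\cos(t-t_0)\sum\vartheta_l+\lambda\cos^2(t-t_0)\sum\vartheta_l^2$$

plus a trigonometric polynomial of degree two with coefficients $O_P(\sqrt k)$. Therefore

$$\tilde t-t_0=O_P(\sqrt k/Q)=o_P(1). \tag{6.1}$$

*The slope.* Let $G^\circ$ be $G$ computed with $z=0$, and restrict attention to $|t-t_0|\le1$. Consider a compactly supported member of the dictionary. At position $l$, it and its derivatives vanish unless an increment of the path is bounded. By Hölder continuity, this forces all the $\vartheta_{l'}$ in its window to be at most $C\{1+\sum(|\xi_{l'}|+|z_{l'}|)\}$, the sum being over the window.

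Its summands in $G'$ and $G''$, and their gradients with respect to the data, are therefore bounded by polynomials in the noise within the window. This remains true when $z$ is replaced by $sz$ with $0\le s\le1$. The first two components of $G$ are a linear form and $\lambda$ times a banded quadratic form in the data.

By finite-range dependence and $\lambda^2\sum\vartheta_l^2=O(k)$, the variances of $G^{\circ\prime}(t)$ and $G^{\circ\prime\prime}(t)$ are $O(k)$. The gradient of $G'(t)$ with respect to the data has norm $O_P(\sqrt k)$, uniformly in $t$ and $s$. The inequality $\sup|h|\le\int(|h|+|h'|)$ on $[t_0-1,t_0+1]$ and the mean value theorem now give

$$\sup_{|t-t_0|\le1}|G'(t)-EG^{\circ\prime}(t)|=O_P(\sqrt k).$$

Orthogonal coordinates of a standard normal vector are independent, so

$$EG^\circ(t)=-\sin(t-t_0)\sum_l\vartheta_l\,E\delta_l\big(\vartheta\cos(t-t_0)+\xi\cdot u(t_0)\big).$$

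Its derivative is $-g+O((t-t_0)^2Q)$. Consequently

$$G'(t)=-g+o_P(Q)\qquad\text{uniformly for }t\text{ between }t_0\text{ and }\tilde t. \tag{6.2}$$

*The noise.* Put $c^\perp=c\cdot u'(t_0)$. We claim that

$$G(t_0)=\sum_l\delta_l(x^\circ)\,(\xi_l^\perp+k^{-1/2}Tc^\perp)+o_P(\sqrt k). \tag{6.3}$$

The map $x\mapsto(\delta_l(x))_l$ is Lipschitz in the Euclidean norm. Hence deleting $r$ changes $G(t_0)$ by $o_P(\sqrt k)$. It remains to remove the constant shift, of size $O(k^{-1/2})$, from the argument of $\delta_l$.

Its first order effect on $\sum\delta_l\xi_l^\perp$ is $O(k^{-1/2})$ times a sum $\sum h_l(x^\circ)\xi_l^\perp$ with bounded $h_l$. This is $O_P(1)$ by independence. The second order effect is $O(k^{-1})\sum|\xi_l^\perp|=O_P(1)$. The effect on the term containing $Tc^\perp$ is $O(1)$. This proves (6.3).

*The expansion.* Let $\Sigma_0$ be $\Sigma(x^\circ,t_0)$ with the two averages replaced by their expectations. By (6.1), $|x(\tilde t)-x^\circ|=o_P(\sqrt k)$. With finite-range dependence this shows that $\Sigma(x(\tilde t),\tilde t)$ and $\Sigma(x^\circ,t_0)$ are both $\Sigma_0+o_P(1)$. Put

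$$w=(\Sigma_0+p^{-1}I)^{-1}g,\qquad \mathcal J_{n,p}=w^Tg/k\asymp Q^2/k,\qquad \omega_l=\frac{w^T\delta_l(x^\circ)}{(k\,w^Tg)^{1/2}} .$$

Then (6.1)–(6.3) yield

$$\mathcal J_{n,p}^{1/2}(\hat t-t_0)=\sum_l\omega_l(\xi_l^\perp+k^{-1/2}Tc^\perp)+o_P(1), \tag{6.4}$$

and the definition of $w$ yields

$$\sum_l\omega_l^2+\frac{(\hat sc^\perp)^2}{k}\Big(\sum_l\omega_l\Big)^2\le1+o_P(1). \tag{6.5}$$

These statements are uniform for each fixed $p$. They therefore persist along a sequence $p_n\to\infty$ with $2^{p_n}\le\log n$, which depends only on $b$, $L$ and $\{\rho_n\}$. Under Condition G, the restrictions imposed at the start hold for $p=p_n$ with probability tending to one.

By (6.5) and the Cauchy–Schwarz inequality, the coefficient of $T$ in (6.4) is at most $1+o_P(1)$ in absolute value. We may thus replace $T$ by $\hat s\zeta$. Given $x^\circ$, the resulting sum is centered normal, and its variance is the left side of (6.5). Hence

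$$\limsup_nE\min\{C,\ \mathcal J_{n,p_n}(\hat t-t_0)^2\}\le1. \tag{6.6}$$

*Comparison with $\Gamma$.* Extend $\theta$ to an even function of period $2N$, and let $\Pi_n$ be the law of its uniform random shift. This law is stationary and invariant under time reflection, with $m(\Pi_n)=m_n$ and $e(\Pi_n)=e_n'$. Averaging a rule with its reflection preserves $A$ and does not increase $V$. We may therefore use symmetric rules.

Let $\delta$ be a fixed symmetric rule, and let $\delta_l^*$ be its value at position $l$, computed from $x^\circ$. Then

$$\frac{\Delta^{1/2}}{\nu^{1/2}N}\sum_l\vartheta_lE\delta_l^*=A(\delta,\Pi_n)+o(m_n+e_n'),$$

and the quadratic form $\Sigma_0$, evaluated at the coefficient vector of $\delta$, equals $V(\delta,\Pi_n)+o(1+e_n')$. Indeed, rules are Lipschitz, a shift within a cell changes $\theta$ by at most $L\Delta^b\to0$, $\nu_n\to\nu$, and the end cells are negligible. For every nonzero coefficient vector $y$,

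$$\mathcal J_{n,p}\ge\frac{(y^Tg)^2}{k\,(y^T\Sigma_0y+|y|^2/p)} . \tag{6.7}$$

Take a subsequence on which $e_n'$ converges in $[0,\infty]$.

If the limit is finite, insert in (6.7) the symmetrized rules of Lemma 3.3. Their coefficients are bounded. The last two conclusions of that lemma make the error terms negligible. Along a further subsequence we obtain $\liminf\mathcal J_{n,p_n}/\{\nu N\Gamma(e_n')\}\ge1$.

If the limit is infinite, use the rule $\lambda\{\delta^\circ-(1-\kappa)m_n\}$. Its coefficients are bounded, and it has $V\asymp1$ and $A\asymp e_n'^{1/2}$. The same approximations apply to it, and (3.3) gives

$$\mathcal J_{n,p_n}\ge(1-o(1))\,\nu N\{e_n'-(1-\kappa)m_n^2\}.$$

The expression in braces is at least $\kappa e_n'>\Gamma(e_n')$. Together with (6.6), these bounds prove both assertions. □
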